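# Tight Bounds on Characteristic Samples for Regular Data Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic register automaton (DRA), in the sense of Benedikt, Ley and Puppis, stores a bounded list of distinct data values, ordered by last appearance, and tests them for equality with its input. Balachander, Filiot and Gentilini proved that the languages of DRA can be identified in polynomial time from characteristic samples of polynomial size.

In this paper, we determine how small these samples can be, in the worst case over DRA with $n$ states and $k$ registers, where $1\le k<n$. Every learner, whatever its running time, needs $\Omega(nk(k+\log n))$ words of length $\Omega(nk)$. We give a polynomial time learner which meets both bounds, so the optimal total length is $\Theta(n^2k^2(k+\log n))$. When $k/\log n\to\infty$, we also find the leading constant: the optimal number of words is $(\frac12+o(1))\,k^2(n-\frac{2k}{3})$, and our learner attains it. In terms of states alone, the optimum is $(\frac16+o(1))\,n^3$ words, of total length $\Theta(n^5)$.

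**Keywords and phrases** Register automata, passive learning, characteristic samples, lower bounds

## 1 Introduction

Register automata go back to the finite-memory automata of Kaminski and Francez [11]. They read words over an infinite alphabet, keep a bounded number of letters in memory, and compare them with later letters. The languages of the deterministic ones are called regular data languages. This paper asks how many examples are needed to learn such a language, and how long these examples must be.

**The automaton model.** We work with the deterministic register automata (DRA) of Benedikt, Ley and Puppis [5], whose memory lists distinct values in order of last appearance. Each regular data language has a canonical DRA, which minimizes both states and registers. A state with $k$ registers has $k+1$ transitions. Each of them chooses a target state and a set of values to erase, and a learner has to recover both choices.

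**Passive learning of data languages.** A passive learner turns a finite set of labelled words into an automaton. A sample is *characteristic* for a language $L$ if the learner identifies $L$ from every correctly labelled sample containing it [8, 7]. For DFA, the algorithm RPNI runs in polynomial time and has polynomial characteristic samples [15]. Balachander, Filiot and Gentilini [2] extended this result to DRA. For $n$ states and $k$ registers, their samples consist of $O(n^2k)$ words, whose lengths they bound polynomially using the methods of [14]. With Tzevelekos, they later gave a polynomial time active learner which uses membership, equivalence and memorability queries [3]. We know of no earlier lower bound on characteristic samples that accounts for registers.

Characteristic samples are also studied as a form of teaching [9]. Kirkpatrick, Simon and Zilles [13] showed that the number of examples is at least half the average degree of the graph joining concepts that differ on one point. They also showed that one example can convey two labels. We use both ideas.

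**Contributions.** For $1\le k<n$, we determine the worst-case size of characteristic samples for the best possible learner.

| | $n$ states, $k$ registers | $n$ states |
|---|---|---|
| Number of words | $\Theta(nk(k+\log n))$ | $(\frac16+o(1))\,n^3$ |
| Longest word | $\Theta(nk)$ | $\Theta(n^2)$ |
| Total length | $\Theta(n^2k^2(k+\log n))$ | $\Theta(n^5)$ |

When $k/\log n\to\infty$, the number of words is $(\frac12+o(1))\,k^2(n-\frac{2k}3)$. The lower bounds hold even for learners that are not computable. All upper bounds are achieved by one polynomial time learner, which knows neither $n$ nor $k$. A new learner is necessary: with one register, the algorithm of [2] can require $\Omega(n^2)$ words, whereas the optimum is $\Theta(n\log n)$.

In Section 3, we give a simple learner which is optimal up to a constant factor. Like that of [2], it spends two words on every value that a transition keeps. In Section 4, we lower this to half a word per register, plus $O(\log n)$ words per transition. The difficulty is that a transition has exponentially many possible erasures, and that a stored value may matter only in combination with many others. We show that stored values can be discovered in an order that depends only on the target state. The states already learned predict this order, and the last appearance policy then restricts where the next values can be. Section 5 contains the lower bounds.

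## 2 Preliminaries

**Data words and languages.** We take $\mathbb Z$, written in binary, as the data domain. Automata only use equality, while the learner also uses the order to fix conventions. We write $u\simeq v$ if a permutation of $\mathbb Z$ maps $u$ to $v$, and $u[d/f]$ for $u$ with every $d$ replaced by $f$. Words are well-ordered by length and then lexicographically, with letters ordered as $0,1,-1,2,-2,\dots$

The *label* of $u$ for a language $L$ is $1$ if $u\in L$ and $0$ otherwise. We write $u=_Lv$ if $u$ and $v$ have the same label, and put $u^{-1}L=\{t\mid ut\in L\}$. Logarithms are in base 2, and all implicit constants are absolute.

**Register automata.** A DRA has finitely many states, an initial state and a set of final states. Each state $q$ has a number $\lambda(q)$ of registers, which is $0$ for the initial state. A configuration is a pair $(q,\sigma)$, where $\sigma$ is a word of $\lambda(q)$ distinct data.

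State $q$ has one transition for each $j\le\lambda(q)$, taken on input $\sigma[j]$, and one for inputs that are not stored. On input $a$, the automaton deletes $a$ from $\sigma$ if it is there, and appends $a$. It then erases the positions specified by the transition and moves to its target $p$. Exactly $\lambda(p)$ values must remain.

Our automata are thus complete, which costs at most one sink state compared with [2]. For $1\le k<n$, let $\mathcal R(n,k)$ be the class of languages of DRA with at most $n$ states and at most $k$ registers per state. A transition adds at most one value, so every language of an $n$-state DRA is in $\mathcal R(n,n-1)$. All these languages are closed under $\simeq$.

**Memorable data and canonical automata.** A value $d$ is *memorable* in $u$ if $uv\ne_Lu(v[d/f])$ for some word $v$ and some $f$ not occurring in $uv$. The word $mem(u)$ lists the memorable values of $u$ in order of last occurrence. We write $u\equiv_Lv$ if $|mem(u)|=|mem(v)|$ and $mem(u)t\simeq mem(v)t'$ always implies $ut=_Lvt'$.

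▶ **Theorem 1** ([5], see also [2, Section 5]). *Every $L\in\mathcal R(n,k)$ is recognized by a DRA $\mathcal A_L$ whose states are the classes of $\equiv_L$, and in which each word $u$ leads to the configuration $([u],mem(u))$. It has at most $n$ states and at most $k$ registers.*

A word $w$ is *$m$-ordered* if its letters are positive and $mem(w)$ is a subsequence of $1\,2\cdots m$. It is *normal* if its letters are positive and $mem(w)=1\,2\cdots r$ for some $r\geq 0$.

▶ **Lemma 2.** *Let $L$ be a regular data language.*

1. *If $u\equiv_Lv$ and a permutation $\pi$ maps $mem(u)$ to $mem(v)$, then $\pi(u^{-1}L)=v^{-1}L$. In particular, $u^{-1}L$ is invariant under permutations that fix each memorable value of $u$.*
2. *If $f$ does not occur in $u$, then $d$ is memorable in $u$ iff $u^{-1}L\ne(u[d/f])^{-1}L$.*
3. *Normal words $u,v$ satisfy $u\equiv_Lv$ iff $u^{-1}L=v^{-1}L$.*

**Proof.** (1) Runs of $\mathcal A_L$ commute with permutations.

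(2) If $d$ is not memorable, then $u$ and $u[d/f]$ reach the same configuration. Otherwise $uv\ne_Lu(v[d/f'])$ for some $v$ and some $f'$ not in $uv$. Applying the transposition $(d\ f')$ to the right-hand side shows that $u$ and $u[d/f']$ have different residuals. Applying $(f\ f')$, which fixes $u$, gives the claim.

(3) Equivalent normal words reach the same configuration. Conversely, suppose the residuals are equal. By (2), $d$ is memorable iff exchanging $d$ with a value outside $uv$ changes the residual. Hence $mem(u)=mem(v)$. If $mem(u)t\simeq mem(v)t'$, then (1) gives $ut=_Lut'=_Lvt'$. ◀

The next lemma is a quantitative form of [2, Theorem 18]. Its proof uses subgroup chains as in [14], and is given in Appendix A.

▶ **Lemma 3.** *If $L\in\mathcal R(n,k)$ and $u^{-1}L\ne v^{-1}L$, then $ut\ne_Lvt$ for some $t$ with $|t|<4nk$.*

**Samples and learners.** A *sample* is a finite set of labelled words in which $\simeq$-equivalent words have equal labels. It is *$L$-consistent* if its labels are those of $L$. A DRA is *$S$-consistent* if it agrees with the labels of the sample $S$. A *learner* is any function from samples to DRA.

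▶ **Definition 4.** *An $L$-consistent sample $S_L$ is* characteristic *for $L$ and a given learner if the learner returns a DRA recognizing $L$ on every $L$-consistent sample $S\supseteq S_L$.*

## 3 Warm Up: Learning within a Constant Factor

**Requests and their prices.** Our learners consult their sample through three kinds of *requests*. A request has a *true answer* and a *price*, both determined by $L$. It also has an implementation, which only uses the sample $S$.

- $\mathsf{GUESS}(z,b)$ asks for the label of $z$. Its price is $0$ if this label is $b$, and $1$ otherwise. The implementation returns the label of $z$ in $S$, or $b$ if $z$ is absent.

- $\mathsf{PAIR}(z,z')$ asks for the labels of two words, at price $1$. The implementation uses the labels present in $S$. If only $z$ is present, it gives $z'$ the same label. If only $z'$ is present, it gives $z$ the opposite label. If neither is present, it returns $0$ for both.

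- $\mathsf{FIRST}(\mathcal P,H)$ takes a well-ordered family $\mathcal P$ of pairs of words, and a set $H$ of words labelled by earlier answers. It asks for the least pair whose two labels differ, together with these labels, or $\bot$ if there is none. Its price is the number of words of that pair outside $H$, and $0$ for $\bot$. The implementation considers only the pairs with both words in $S\cup H$.

The rule for $\mathsf{PAIR}$ is the two-point teaching strategy of [13]. Taking least witnesses is a standard protection against additional examples [9, 6].

We write $\mathsf{SEP}(u,v)$ for $\mathsf{FIRST}$ applied to the pairs $(ut,vt)$, ordered by $t$, with $H=\varnothing$. It yields the least $t$ such that $ut\ne_Lvt$ at price $2$, or $\bot$ at price $0$. The *true run* of a procedure is its run with true answers.

▶ **Lemma 5.** *Suppose that the true run of a deterministic procedure terminates, with total price $p$. Then there is an $L$-consistent sample $S_L$ of at most $p$ words such that the run on any $L$-consistent $S\supseteq S_L$ is the true run. Each word of $S_L$ is an argument of $\mathsf{GUESS}$ or $\mathsf{PAIR}$, or belongs to a pair returned by $\mathsf{FIRST}$.*

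**Proof.** We go through the true run. For $\mathsf{GUESS}(z,b)$, include $z$ if its label is not $b$. For $\mathsf{PAIR}(z,z')$, include $z$ if the two labels agree, and $z'$ otherwise. For $\mathsf{FIRST}$, include the words of the returned pair that are outside $H$.

Consider a request in the run on $S$, and assume that all earlier answers were true. For $\mathsf{GUESS}$ and $\mathsf{PAIR}$, the implementation returns the true labels by the choice above. For $\mathsf{FIRST}$, all labels in $S\cup H$ are true. So the implementation minimizes over a subset of the pairs with different labels, and this subset contains the least such pair if there is one. ◀

**Algorithm description.** Algorithm 1 keeps a set $U$ of normal words, one for each state found so far. They form the leaves of a discrimination tree [12]. An inner node holds a suffix $t$, and a leaf $u$ below it lies in branch $0$ or $1$ according to the label of $ut$. When descending the tree, the algorithm guesses the larger branch, as in the halving method [4].

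For a word $\sigma$ of distinct data, $\mathsf{ren}(u,\sigma)$ is obtained from $u$ by renaming each $\sigma[i]$ to $i$, and the other letters to $|\sigma|+1,|\sigma|+2,\dots$ in order of first occurrence. The function $\mathsf{REGISTERS}(w,m)$, specified later, must return $mem(w)$ in the true run whenever $w$ is $m$-ordered. All ties are broken in a fixed way.

**Algorithm 1** The learner.

```
 1  U ← {ε};  λ(ε) ← 0;  tree ← the single leaf ε
 2  foreach u ∈ U, in order of insertion, and each a ∈ {1,…,λ(u)+1} do
 3      σ ← the word 1…λ(u) with a deleted, followed by a
 4      w ← ren(ua,σ)
 5      μ ← REGISTERS(w,|σ|)
 6      v ← ren(w,μ)
 7      descend the tree to a leaf u′: at a node holding t, follow the
            branch GUESS(vt,b), where b is the branch with more leaves
 8      t ← SEP(v,u′)
 9      if t ≠ ⊥ and v ∉ U then
10          replace the leaf u′ by a node holding t, with leaves u′ and v
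11          add v to U;  λ(v) ← |μ|;  u′ ← v
12      give u a transition on a, to u′, keeping the σ[i] with i in μ
13  make each u ∈ U final iff GUESS(u,0) = 1
14  if the result is an S-consistent DRA then return it
15  else return the output of the algorithm of [2] on S
```

We call one iteration of the loop a *task*. Line 15 only ensures consistency on arbitrary samples: by [2, Theorem 11], it returns an $S$-consistent DRA in polynomial time. Lemma 5 will be applied to lines 1–13.

▶ **Lemma 6.** *Let $L\in\mathcal R(n,k)$. The true run of lines 1–13 builds $\mathcal A_L$, up to isomorphism. The words of $U$ have length less than $n$, and the requests outside $\mathsf{REGISTERS}$ have total price $O(nk\log n)$. Moreover,*
$$\sum_{u\in U}\lambda(u)^2\le k^2\left(n-\tfrac{2k}3\right).$$

**Proof.** The invariant is that $U$ consists of pairwise inequivalent normal words, each placed in the tree according to its true labels.

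Since $mem(ua)$ is a subsequence of $\sigma$, the word $w$ is $|\sigma|$-ordered. Hence $v$ is normal, and $v\equiv_Lua$. If some member of $U$ is equivalent to $v$, then by Lemma 2(3) the descent ends there and $\mathsf{SEP}$ returns $\bot$. Otherwise $\mathsf{SEP}$ returns a suffix and $v$ is inserted. In both cases the invariant is preserved, and line 12 creates a transition of $\mathcal A_L$. All states of $\mathcal A_L$ are reachable, so all are found.

There are at most $n(k+1)$ tasks. A wrong guess at line 7 at least halves the number of leaves below the current node, so a descent has price at most $\log n$. Lines 8 and 13 have total price at most $3n$.

Number the words of $U$ from $0$ in order of insertion. Word $i$ has length at most $i$, hence at most $\min(i,k)$ memorable values. Finally, $\sum_{i<n}\min(i,k)^2\le k^3/3+(n-k)k^2$. ◀

By Lemma 2(2), $\mathsf{REGISTERS}(w,m)$ could simply keep the values $e\le m$ with $\mathsf{SEP}(w,w[e/0])\ne\bot$. This costs at most $2k$ per task, and gives samples of at most $2nk^2+O(nk\log n)$ words. The next section improves the first term.

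## 4 Learning Memorable Data from Half a Word per Register

Fix $L\in\mathcal R(n,k)$ and an $m$-ordered word $w$. We first define an order in which the memorable values of $w$ can be discovered. We then use the states already known to predict it.

**Witnesses.** Let $\bar d$ be a tuple of distinct memorable values of $w$, those discovered so far. A *test* is a word $t$ whose letters are negative or belong to $\{1,\dots,m\}$. We associate three objects with it.

- The tuple $new(t)$ lists the positive letters of $t$ outside $\bar d$, in order of first occurrence.
- The *pattern* $P$ of $t$ is obtained by replacing the $i$th entry of $\bar d\cdot new(t)$ by a variable $x_i$, for each $i$. We write $t=P(\bar d\cdot new(t))$. The variables $x_i$ with $i>|\bar d|$ are called *new*.
- The test $blank(t)$, also written $P(\bar d)$, is obtained from $P$ by substituting $\bar d$ for the other variables and distinct unused negative numbers for the new ones. To be definite, a new $x_i$ becomes $c-i$, where $c$ is the minimum of $0$ and the constants of $P$.

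A test $t$ is a *witness* for $(w,\bar d)$ if $wt\ne_Lw\,blank(t)$. In that case $new(t)$ is nonempty. We well-order tests by comparing first $|t|$, then $|new(t)|$, then the patterns, and finally the tuples $new(t)$. The last two comparisons are lexicographic, with symbols of patterns ordered as $x_1,-1,x_2,-2,\dots$

▶ **Lemma 7.**

1. *If some memorable value of $w$ is missing from $\bar d$, then there is a witness of length less than $4nk$.*
2. *Let $t$ be the least witness. If a witness $t'$ satisfies $|t'|=|t|$ and $|new(t')|=|new(t)|$, then all entries of $new(t')$ are memorable.*
3. *Let $w'\equiv_Lw$ be $m'$-ordered, and let $\varphi$ map $mem(w)$ to $mem(w')$ letter by letter and fix the negative numbers. If $t$ is the least witness for $(w,\bar d)$, then $\varphi(t)$ is the least witness for $(w',\varphi(\bar d))$.*

**Proof.** We use the following observation. If two tests are related by a permutation fixing the entries of $\bar d$, then their blanks differ only by a renaming of negative letters. By Lemma 2(1), the two blanks then have the same label after $w$.

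(1) Let $e$ be a missing memorable value, and let $\tau$ exchange $e$ and $-1$. Lemmas 2(2) and 3 give a word $t$ with $|t|<4nk$ and $wt\ne_L\tau(w)t$, that is, $wt\ne_Lw\,\tau(t)$. By Lemma 2(1), we may rename the letters of $t$ that are $0$ or exceed $m$ to unused numbers below $-1$. Now $t$ and $\tau(t)$ are tests with different labels after $w$, while their blanks have the same label. So one of them is a witness.

(2) Suppose an entry of $new(t')$ is not memorable, and replace it by an unused negative number. This changes neither the label of the test nor that of its blank. We obtain a witness of length $|t|$ with fewer new values than $t$, a contradiction.

(3) By (2), for both words it suffices to minimize over tests whose positive letters are all memorable. The map $\varphi$ is a bijection between these two sets of tests. It preserves patterns, commutes with $blank$, and preserves labels by Lemma 2(1). Both $mem(w)$ and $mem(w')$ are increasing, so $\varphi$ also preserves the order of tests. ◀

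**Traces.** Start with $\bar d$ empty. In each *round*, take the least witness $t$ and append $new(t)$ to $\bar d$. In a last round, there is no witness and the process stops. By Lemma 7, $\bar d$ then consists exactly of the memorable values.

The *trace* of $w$ records $|mem(w)|$ and, for each round but the last, the pattern of $t$, the label of $w\,blank(t)$, and the ranks of the entries of $new(t)$ within $mem(w)$. By Lemmas 7(3) and 2(1), *equivalent words have the same trace*. When Algorithm 1 inserts $v$ into $U$, it stores with $v$ the trace just computed for $w$. The trace of $\epsilon$ records no round.

The ranks are only known once all memorable values have been found. What can be observed right after a round is its *shape*: the pattern of $t$, the label of $w\,blank(t)$, and the relative order of the entries of $\bar d\cdot new(t)$. A trace determines the shapes of its rounds.

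**Plans.** Besides $\bar d$, the procedure keeps a set $X\subseteq\{1,\dots,m\}$ of *open* values, which have been neither discovered nor found to be non-memorable. The entries of $\bar d$ cut the other integers into $|\bar d|+1$ possibly empty intervals, called *gaps*.

A predicted shape tells in which gap each new variable lies, and in which order. A new variable is *forced* if its gap contains exactly as many open values as new variables. The predicted order then assigns a value to it. The other new variables are *free*.

Consider $u\in U$ whose trace matches the shapes observed so far. If its trace has no further round, then $u$ proposes the *empty plan*. Otherwise it proposes a *plan* consisting of its next shape and a *direction*. The direction is *none* unless there is exactly one free variable $y$. In that case it is:

- *left* if, according to the trace of $u$, the value of $y$ is the smallest memorable value of its gap;
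- *right* if it is the largest but not the smallest;
- *none* otherwise.

Thus at most three plans share a given shape.

**Pseudocode.** Algorithm 2 keeps a set $C$ of candidates and follows their most popular plan. It uses an operation $\mathsf{ASK}(z)$, which returns the label of $z$. For now we give it price $\frac12$. It will be implemented by sharing a $\mathsf{PAIR}$ request between two tasks.

A *link* is a pair $\{i,i+1\}\subseteq X$. There are $m-1$ links initially, and none is ever created. A round is *overpriced* if its price exceeds half the number of links it destroys. The procedure can check this, since prices can be computed from the answers.

**Algorithm 2** Finding the memorable values.

```
 1  Function REGISTERS(w,m):
 2      d̄ ← ();  X ← {1,…,m};  C ← the current set U
 3      loop                                              // one round
 4          if C ≠ ∅ then EXECUTE a plan with the most proposers in C
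 5          H ← the words given to GUESS or ASK in this round, with answers
 6          t ← FIRST on the pairs (wt, w blank(t)), ordered as tests, and H
 7          if t = ⊥ then return d̄ in increasing order, with the trace
 8          X ← X minus the entries of new(t);  d̄ ← d̄·new(t)
 9          remove from C all members that did not predict the observed shape
10          if the round is overpriced then
11              remove from C all members that proposed the executed plan

12  Procedure EXECUTE(plan):                 // does nothing on the empty plan
13      let P be the predicted pattern and b the predicted label
14      GUESS(w P(d̄), b)
15      if the direction is not none then
16          let y be the free variable
17          while the gap of y has at least two open values do
18              e ← its least (left) or greatest (right) open value
19              ē ← e for y, and the forced values for the other new variables
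20              if ASK(w P(d̄·ē)) ≠ b then return
21              if SEP(w, w[e/0]) ≠ ⊥ then return
22              X ← X \ {e}
23      if all new variables are now forced, with values ē, then
24          GUESS(w P(d̄·ē), 1−b)
```

In the true run, line 6 returns the least witness whichever plan was executed. So $\mathsf{REGISTERS}$ returns $mem(w)$ and the trace of $w$. Plans only affect the price.

Two further invariants hold in the true run. First, $X$ contains all undiscovered memorable values, because of line 21. Second, the open values of each gap form an interval, because line 22 only removes endpoints.

▶ **Example 8.** Let $m=5$, and suppose that $w^{-1}L$ consists of the one-letter words $2$, $3$ and $5$. The rounds discover $2$, $3$ and $5$ in this order, each being the smallest memorable value of its gap. The plans of an equivalent state ask for the labels of $w1$ and $w2$ in the first round, of $w3$ in the second, and of $w4$ in the third. The value $5$ is then forced, and the label of $w5$ is guessed correctly. The price is $2=(m-1)/2$, whereas the method of Section 3 pays $6$.

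▶ **Lemma 9.** *In the true run, a round which executes the plan of some $u\equiv_Lw$ is not overpriced.*

**Proof.** The words $u$ and $w$ have the same trace. If the plan is empty, then there is no witness and the price is $0$. Otherwise let $t$ be the least witness. The predicted shape is correct, so line 14 costs nothing and puts $w\,blank(t)$ into $H$. The entries of $new(t)$ are open, so forced variables receive their correct values. We distinguish four cases.

*No variable is free.* Line 24 guesses the label of $wt$ correctly. Both words of the least pair are in $H$, and the price is $0$.

*One variable is free, and the direction is left or right.* By symmetry, assume it is left. Let $e^*$ be the value of the free variable in $t$. The open values of its gap below $e^*$ are not memorable. For each of them, line 20 returns $b$ by Lemma 7(2), and line 21 returns $\bot$. Each such iteration costs $\frac12$ and destroys a link.

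The loop then ends in one of two ways. If $e^*$ is the only open value left in its gap, then line 24 obtains $wt$ at no cost. Otherwise line 20 obtains $wt$ at price $\frac12$, and line 8 destroys the link $\{e^*,e^*+1\}$. In both cases line 6 costs nothing.

*One variable is free, and the direction is none.* The price is $1$, paid at line 6. The value $e^*$ of the free variable has memorable values on both sides within its gap. Hence $e^*-1$ and $e^*+1$ are open, and two links are destroyed.

*At least two variables are free.* Again the price is $1$. A gap containing $s\ge1$ free variables has more than $s$ open values. Deleting $s$ vertices from a path with more than $s$ vertices destroys at least $s$ edges: root the path at a remaining vertex, and consider the parent edges of the deleted ones. So at least two links are destroyed. ◀

▶ **Lemma 10.** *In the true run, $\mathsf{REGISTERS}(w,m)$ has price $O(m)$ and makes $O(m)$ calls to $\mathsf{ASK}$. If $U$ contains a word equivalent to $w$ when the call starts, then its price is at most $\frac{m-1}2+O(\log n)$.*

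**Proof.** Whatever the plan, an iteration that reaches line 22 costs $\frac12$ and destroys a link. The rest of a round consists of at most two guesses, one $\mathsf{ASK}$, one $\mathsf{SEP}$, and line 6. So the price of a round exceeds half the number of links it destroys by less than $7$. There are at most $m+1$ rounds, which proves the first claim.

Suppose that $C$ initially contains some $u\equiv_Lw$. Line 9 never removes $u$, and by Lemma 9 neither does line 11. Consider an overpriced round other than the last, and let $p$ be the number of members that proposed the executed plan. They are all removed. Every survivor proposed one of the at most three plans with the observed shape, and each of these had at most $p$ proposers. The number of survivors is therefore at most
$$\min(3p,\ |C|-p)\le\tfrac34|C|.$$
Hence there are at most $1+\log_{4/3}n$ overpriced rounds. Summing over all rounds bounds the price by $\frac{m-1}2+7(1+\log_{4/3}n)$. ◀

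**Sharing requests between tasks.** It remains to implement $\mathsf{ASK}$. We run the $\lambda(u)+1$ tasks of a state $u$ two at a time, in a fixed order. A task runs until it finishes or calls $\mathsf{ASK}$. When both active tasks are waiting, one $\mathsf{PAIR}$ request answers them. When a task finishes, the next one starts. If only one task of $u$ remains, each of its calls $\mathsf{ASK}(z)$ is answered by $\mathsf{GUESS}(z,0)$. Lines 6–12 of Algorithm 1 are never interrupted, so the proof of Lemma 6 still applies.

▶ **Theorem 11.** *The learner given by Algorithms 1 and 2 returns an $S$-consistent DRA in polynomial time on every sample $S$. Every $L\in\mathcal R(n,k)$ has a characteristic sample for this learner with at most*
$$\tfrac12\,k^2\left(n-\tfrac{2k}3\right)+O(nk\log n)$$
*words, each of length less than $5nk$.*

**Proof.** *Running time.* Let $S$ be arbitrary. A word enters $U$ at line 11 only if it is a prefix of a word of $S$. This bounds $|U|$, and hence all values of $\lambda$ and $m$, polynomially. Each round but the last extends $\bar d$ by new elements of $\{1,\dots,m\}$, and each completed iteration of the while-loop shrinks $X$. Every stored pattern comes from a suffix of a word of $S$, or is a copy of a stored pattern. Each $\mathsf{FIRST}$ request can be evaluated by going through $S\cup H$, since the first word of a pair determines $t$. So the running time is polynomial. Lines 14–15 of Algorithm 1 ensure consistency.

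*Number of words.* By Lemmas 5 and 6, it suffices to bound the price of the true run. We first count each $\mathsf{ASK}$ as $\frac12$.

Call a task *early* if the class of its word $w$ is not represented in $U$ when it starts. A class is represented as soon as its first task finishes, and at most two tasks are active at that moment. So there are at most $2n$ early tasks. By Lemma 10, their calls to $\mathsf{REGISTERS}$ cost $O(nk)$ in total.

A task of $u$ has $m\le\lambda(u)+1$. By Lemmas 10 and 6, the other calls cost at most
$$\sum_{u\in U}(\lambda(u)+1)\left(\frac{\lambda(u)}2+O(\log n)\right)\le\tfrac12k^2\left(n-\tfrac{2k}3\right)+O(nk\log n).$$
For each state, at most one task has unshared calls to $\mathsf{ASK}$. Charging these their full price adds $O(nk)$. The requests outside $\mathsf{REGISTERS}$ add $O(nk\log n)$.

*Lengths.* Each word of the sample consists of a prefix of length at most $n$ and a suffix. The suffix is empty, or a least separating word, or an instance of the pattern of a least witness. By Lemmas 3 and 7(1), it has length less than $4nk$. ◀

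## 5 Lower Bounds for Arbitrary Learners

In this section, we fix any learner that has a characteristic sample for every $L\in\mathcal R(n,k)$, and any choice $S_L$ of these samples. The following lemma is the average degree bound of [13], adapted to languages that may differ on many words.

▶ **Lemma 12.** *Let $G$ be a finite graph of average degree $\delta$ whose vertices are distinct languages of $\mathcal R(n,k)$. Suppose that no word distinguishes a language from two of its neighbours. Then some $S_L$ contains at least $\delta/2$ words that each distinguish $L$ from a neighbour.*

**Proof.** Let $\{L,L'\}$ be an edge. Some word of $S_L$ or $S_{L'}$ distinguishes $L$ from $L'$. Otherwise $S_L\cup S_{L'}$ would be consistent with both languages, and the learner's output on it would have to recognize both. Assign the edge to such a word and to the endpoint whose sample contains it. By assumption, no word of a given sample receives two edges. The claim follows by averaging over the vertices. ◀

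In the constructions below, all unspecified transitions lead to a rejecting sink.

**The number of words.** To match Theorem 11, almost every state must have as many registers as possible, and almost every transition must choose freely what to erase. There is an obstacle when $k$ is proportional to $n$. A state fixes its number of registers, so allowing every number of kept values would use a constant fraction of the states as targets. We therefore allow only a sparse set of numbers, arranged in short intervals.

▶ **Theorem 13.** *For $1\le k<n$, some $S_L$ with $L\in\mathcal R(n,k)$ has at least*
$$\tfrac12\,k^2\left(n-\tfrac{2k}3\right)-O(nk^{5/3})$$
*words.*

**Proof.** We may assume that $k$ is large. Let $B=\lfloor k^{1/3}\rfloor$. Let $Z$ be the set of integers at distance at most $B$ from some positive multiple of $B^2$ that is at most $k/2$. Then $Z\subseteq\{0,\dots,k\}$ and $|Z|=O(k^{2/3})$. Put $h=n-|Z|-2$. Besides the sink, our automata have the following states.

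- A single final state, with no registers.
- For each $z\in Z$, a state $t_z$ with $z$ registers, which moves to the final state on any stored value.
- States $q_0,\dots,q_{h-1}$, where $q_0$ is initial and $q_i$ has $r_i=\min(i,k)$ registers. For $i<h-1$, an unstored value leads from $q_i$ to $q_{i+1}$, and is stored iff $i<k$.

For each $i$ with $r_i>2B^2$, let $\rho_i$ be the largest multiple of $2B^2$ strictly below $r_i$. For each $j\le r_i$, choose a set
$$Y_{i,j}\subseteq\{1,\dots,\rho_i\}\qquad\text{with}\qquad\bigl|\,|Y_{i,j}|-\rho_i/2\,\bigr|\le B .$$
On reading its $j$th stored value, $q_i$ erases that value. Among the other $r_i-1$ values, it keeps those whose positions are in $Y_{i,j}$, and moves to $t_{|Y_{i,j}|}$.

Join two choices by an edge if they differ in one element of one set. An accepted word leads to some $q_i$, continues with the $j$th stored value, and ends with the $l$th of the other stored values, for some $l\in Y_{i,j}$. The word determines $(i,j,l)$. So distinct choices give distinct languages, and Lemma 12 applies.

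Among the $2B+1$ allowed sizes of $Y_{i,j}$, the two extreme ones have the fewest sets. They account for a fraction at most $2/(2B+1)\le1/B$ of the allowed sets. In every other allowed set, any of the $\rho_i$ elements can be toggled. As $\rho_i\ge r_i-2B^2$, the average degree is at least
$$\left(1-\tfrac1B\right)\sum_{i<h}r_i\,(r_i-2B^2).$$
Here $\sum_{i<h}r_i^2=k^2(n-\frac{2k}3)-O(k^{8/3})$, and $k^{8/3}\le nk^{5/3}$. The terms involving $B$ also contribute $O(nk^{5/3})$. ◀

**The total length.** We now force many words to be long simultaneously. Every state is reachable in fewer than $n$ steps, so longer delays have to come from the registers. The automaton will select one stored value and queue it behind $\Omega(k)$ others, each of which must be read $\Omega(n)$ times. The factor $\log n$ comes from encoding bits in the targets of transitions, as in the lower bound on the VC dimension of DFA [10].

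▶ **Theorem 14.** *For $n\ge16$ and $1\le k<n$, some $S_L$ with $L\in\mathcal R(n,k)$ contains $\Omega(nk(k+\log n))$ words of length $\Omega(nk)$.*

**Proof.** Let $h=\lfloor n/8\rfloor$ and $b=\lfloor\log h\rfloor$. Suppose first that $k\ge20$, and let $r=\lfloor k/20\rfloor$. To each pair $(i,j)$ with $1\le i\le h$ and $1\le j\le r$, attach $b+r$ arbitrary bits. The corresponding automaton works in four phases.

*Loading.* It reads and stores $4r+2$ distinct values, which we name, in order,
$$p_1,\dots,p_r,\quad z^0,z^1,\quad c_1^0,c_1^1,\dots,c_r^0,c_r^1,\quad s_1,\dots,s_r .$$

*Addressing.* It is now in the first of the states $q_1,\dots,q_h$. An unstored value leads from $q_i$ to $q_{i+1}$ and is not stored. Let $yx$ be the bits attached to $(i,j)$, with $|y|=b$ and $|x|=r$. On reading $s_j$, state $q_i$ moves to a state $t_y$ with memory
$$p_1\cdots p_r\;z^0z^1\;c_1^{x[1]}\cdots c_r^{x[r]}\;s_j .$$

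*Selection.* There is a state $t_y$ for each nonempty bit string $y$ of length at most $b$. On reading its last stored value, $t_y$ moves to the state indexed by $y$ without its first bit. If $|y|=1$, it instead erases $z^0,z^1$ and moves to a state $e_r$. For $1\le l\le r$, state $e_l$ holds $p_1,\dots,p_r$, then $l$ of the $c$-values, then $s_j$. If $l>1$, reading the last stored value erases the first $c$-value and leads to $e_{l-1}$.

The *selected value* $c$ is $z^{y[1]}$ in state $t_y$, and the first $c$-value in state $e_l$. In all these states, reading $p_1$ leads to a state $g_1$ with memory $p_2\cdots p_r\,c\,p_1$.

*Delay.* The final states are $g_1,\dots,g_h$. For $l<h$, reading the last stored value leads from $g_l$ to $g_{l+1}$. Reading the first stored value leads from $g_h$ to $g_1$, and moves that value to the end of the memory.

The automaton has $4r+2\le k$ registers. Including the sink, its number of states is
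$$(4r+2)+h+(2^{b+1}-2)+r+h+1\le5r+4h+1\le n .$$
An accepted word consists of the loading phase, then $i-1$ unstored values, then $s_j^{\,l}$ with $1\le l\le b+r$, and finally a nonempty prefix of
$$(p_1^h\,p_2^h\cdots p_r^h\,c^h)^\omega .$$
In this last expression, exponents denote repetition. The value $c$ is one of two distinct loaded values, chosen by the $l$th bit attached to $(i,j)$.

The word determines $(i,j,l)$, so its label depends on at most one bit. Flipping a bit changes the language, but only on words longer than $rh$. We apply Lemma 12 to the hypercube of all choices of bits. It gives a sample with at least $hr(b+r)/2$ words longer than $rh$, as required.

For $k<20$, we use one register. The automaton stores its first letter $a$, and advances through $q_1,\dots,q_h$ on letters other than $a$. For $i>h/2$, reading $a$ in $q_i$ leads to $t_y$, where $y$ consists of $b$ bits attached to $i$. State $t_y$ is final iff $y[1]=1$. If $|y|>1$, reading $a$ removes the first bit of $y$. There are at most $3h\le n$ states. Again the label of a word depends on at most one bit, and flipping a bit changes the language, only on words longer than $h/2$. Lemma 12 gives $\Omega(n\log n)$ words of length $\Omega(n)$. ◀

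▶ **Corollary 15.** *Let $1\le k<n$ and $n\to\infty$. In the worst case over $\mathcal R(n,k)$, the best possible characteristic samples have $\Theta(nk(k+\log n))$ words, longest word of length $\Theta(nk)$, and total length $\Theta(n^2k^2(k+\log n))$. If $k/\log n\to\infty$, the number of words is $(\frac12+o(1))\,k^2(n-\frac{2k}3)$. One polynomial time learner achieves all these bounds.*

**Proof.** Combine Theorems 11, 13 and 14. Since $k^2(n-\frac{2k}3)\ge nk^2/3$, the relative errors in Theorems 11 and 13 are $O((\log n)/k)$ and $O(k^{-1/3})$. ◀

Taking $k=n-1$ gives the bounds in terms of states alone. Finally, the upper bounds cannot all be obtained by choosing better samples for the algorithm of [2]. The proof is in Appendix B.

▶ **Proposition 16.** *There are languages $L\in\mathcal R(n,1)$ such that every $L$-consistent sample on which the algorithm of [2] returns a DRA for $L$ has $\Omega(n^2)$ words. This holds however that algorithm orders registers and target states.*

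## 6 Future work

We have not determined the leading constant for the number of words when $k=O(\log n)$. In that range, the cost of identifying targets is no longer negligible. The leading constants for the longest word and the total length are also not settled here.

Section 4 uses the last appearance policy twice: to make traces invariant, and to confine the next values to intervals. It is natural to ask for the optimal sample size when transitions may permute the registers, as in [3].

## References

1. L. Babai. On the length of subgroup chains in the symmetric group. *Communications in Algebra*, 14(9):1729–1736, 1986.
2. M. Balachander, E. Filiot, and R. Gentilini. Passive learning of regular data languages in polynomial time and data. In *CONCUR 2024*, LIPIcs 311, article 10.
3. M. Balachander, E. Filiot, R. Gentilini, and N. Tzevelekos. Register automata with permutations. In *MFCS 2025*, LIPIcs 345, article 14.
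4. J. M. Barzdin and R. V. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13, 1972.
5. M. Benedikt, C. Ley, and G. Puppis. What you must remember when processing data words. In *AMW 2010*, CEUR Workshop Proceedings 619.
6. L. Bohn and C. Löding. Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm. In *MFCS 2021*, LIPIcs 202, article 20.
7. C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2):125–138, 1997.
8. E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3), 1978.
9. S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52(2), 1996.
10. Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with k letters and n states. *Discrete Applied Mathematics*, 74, 1997.
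11. M. Kaminski and N. Francez. Finite-memory automata. *Theoretical Computer Science*, 134(2):329–363, 1994.
12. M. J. Kearns and U. V. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.
13. D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT 2019*. Extended version: arXiv:1903.04012.
14. A. S. Murawski, S. J. Ramsay, and N. Tzevelekos. Bisimilarity in fresh-register automata. In *LICS 2015*, pages 156–167.
15. J. Oncina and P. García. Inferring regular languages in polynomial update time. In *Pattern Recognition and Image Analysis*. World Scientific, 1992.

## A Short Separating Words

▶ **Lemma 3.** *If $L\in\mathcal R(n,k)$ and $u^{-1}L\ne v^{-1}L$, then $ut\ne_Lvt$ for some $t$ with $|t|<4nk$.*

**Proof.** Consider the configurations of $\mathcal A_L$ reached by $u$ and $v$. Let $\Delta$ be a set of $2k+1$ data containing both memories.

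Some word over $\Delta$ separates the two configurations. To see this, rewrite any separating word letter by letter, keeping the new pair of configurations equal to the original pair up to a permutation. A letter stored in either configuration is replaced by its image under that permutation. Any other letter is replaced by an element of $\Delta$ stored in neither of the new configurations. The states visited do not change.

Let $\Gamma$ be the set of configurations with data in $\Delta$. The group $G=\mathrm{Sym}(\Delta)$ acts on $\Gamma$ with one orbit per state. Choose a representative $\kappa_q$ for each state $q$. Write $\kappa\sim_i\kappa'$ if no word over $\Delta$ of length at most $i$ separates $\kappa$ and $\kappa'$. These equivalences are $G$-invariant and each refines the previous one. Once two consecutive ones agree, the sequence is constant.

Let $H_{i,q}=\{g\in G\mid g\kappa_q\sim_i\kappa_q\}$, which is a subgroup of $G$. Write $p\approx_iq$ if $g\kappa_p\sim_i\kappa_q$ for some $g\in G$. Suppose that ${\approx_{i+1}}={\approx_i}$ and that $H_{i+1,q}=H_{i,q}$ for all $q$. If $g\kappa_p\sim_i\kappa_q$, choose $g'$ with $g'\kappa_p\sim_{i+1}\kappa_q$. Then $g^{-1}g'\in H_{i,p}=H_{i+1,p}$, so
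$$g\kappa_p\sim_{i+1}g'\kappa_p\sim_{i+1}\kappa_q .$$
By invariance, ${\sim_{i+1}}={\sim_i}$.

So every strict refinement of $\sim_i$ either refines $\approx_i$, which happens at most $n-1$ times, or shrinks some $H_{i,q}$. By Babai's theorem [1], a subgroup chain in the symmetric group of degree $s\ge2$ has at most $2s-3$ strict inclusions. With $s=2k+1$, there are at most $n-1+n(4k-1)=4nk-1$ strict refinements. ◀

## B A Lower Bound for the RPNI Algorithm on DRA

We recall the features of [2, Algorithms 2 and 3] that we need. The algorithm builds a partial DRA by processing sample prefixes in order of length, and never removes a transition. When creating a transition, it first tries to erase each value in turn, with a fresh state as target. It then tries each existing state with the right number of registers as the target, and creates a state only if all of them fail. An attempt succeeds iff the resulting automaton can be extended to an $S$-consistent DRA.

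**Proof of Proposition 16.** For a bit string $z$ of length $l$, let $\langle z\rangle$ be the set of words $d_1d_1'\cdots d_ld_l'$ such that $d_i=d_i'$ iff $z[i]=0$. Let
$$L=\bigcup_{z\in\{0,1\}^b}\langle zz\rangle .$$
A DRA with one register and $O(2^b)$ states recognizes $L$, by recording $z$ in its state and then checking it bit by bit. We choose $b$ such that $L\in\mathcal R(n,1)$ and $2^b=\Theta(n)$. Suppose that the algorithm returns a DRA for $L$ on an $L$-consistent sample $S$.

We claim that every intermediate automaton is isomorphic to a part of $\mathcal A_L$. Assume this holds when the transition for a prefix $ua$ is created. The algorithm erases no memorable value of $ua$, since its output would then be wrong by Lemma 2(2). Every attempt that erases only non-memorable values succeeds. Indeed, we can add the rest of $\mathcal A_L$, and let the fresh state imitate $[ua]$ while treating its extra values as unstored. So exactly $mem(ua)$ is kept. An existing target other than $[ua]$ would make the output wrong, by the definition of $\equiv_L$. The target $[ua]$ succeeds if it is present. This proves the claim.

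For $|z|=b$, the set $\langle z\rangle$ is a state $q_z$ of $\mathcal A_L$ with no registers, and the algorithm must create it. Take $z\ne z'$, with $q_{z'}$ created after $q_z$. At that moment the prefix being processed has length $2b$, so $q_z$ has no outgoing transition yet.

Had the new transition been directed to $q_z$, the automaton could have been extended to recognize $L\cup\langle zz'\rangle\cup\langle z'z\rangle$. It suffices to merge $q_z$ and $q_{z'}$ in $\mathcal A_L$, and to accept $\langle z\rangle\cup\langle z'\rangle$ from the merged state using new states. Since the attempt failed, $S$ contains a word of $\langle zz'\rangle\cup\langle z'z\rangle$. These sets are disjoint for distinct pairs $\{z,z'\}$, so $S$ has at least $\binom{2^b}{2}=\Omega(n^2)$ words. ◀
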